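\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Pf}{\mathrm{Pf}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\title{\LARGE\textbf{The Volume of Integrator Reach Sets\\ with Coupled Inputs or a Box of Initial States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volume of an integrator reach set is known in closed form when the initial state is fixed and the inputs range over a box. We allow any convex body of inputs. For a fixed initial state and $m$ chains of common length $r$, we show that the $mr$-th root of the volume lies between $\sqrt{\pi/(2e)}$ and $\sqrt{\pi e/2}$ times its value for an input box of the same volume. The first constant is optimal. If the chains have $q$ distinct lengths, our two estimates differ by a factor of at most $eq$, and at most $2e^{2}$ for input sets symmetric in each coordinate. For double integrators with a fixed initial state, we find the exact volume for a simplex of inputs, and prove that for $m\le7$ no convex input set of the same volume yields more. Finally, for box-valued inputs, we extend the exact formula to a box of initial states, where it becomes a single Pfaffian.
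\end{abstract}

\section{Introduction}
Let $m$ chains of integrators, of lengths $r_1\ge\dots\ge r_m\ge1$, be driven by a jointly constrained input:
\begin{align}
\dot{\bm x}_j=\bm A_j\bm x_j+\bm b_ju_j,\quad \bm x_j\in\R^{r_j},\quad \bm u\in\cU\subset\R^m.
\label{dyn}
\end{align}
Here $\bm A_j$ is the upper shift matrix and $\bm b_j$ is the last basis vector of $\R^{r_j}$. The set $\cU$ is a \emph{convex body}, i.e., compact and convex with nonempty interior. Stacking the chains gives $\dot{\bm x}=\bm A\bm x+\bm B\bm u$ in dimension $d:=r_1+\dots+r_m$. The states attainable at time $t>0$ from a compact convex set $\cX_0$, using measurable inputs, form the \emph{reach set}
\begin{align}
\cR(\cX_0,t)=e^{t\bm A}\cX_0\dotplus\int_0^te^{s\bm A}\bm B\,\cU\dd s,
\label{reach}
\end{align}
with $\dotplus$ the Minkowski sum and the integral taken in the sense of Aumann \cite{aumann}. A compact input set and its convex hull produce the same reach set, so the convexity of $\cU$ is no restriction. We abbreviate $\cR_t:=\cR(\{\bm0\},t)$. Any other fixed initial state gives a translate of $\cR_t$.

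For one chain, Haddad and Halder \cite[Thm.~1]{hh20} expressed $\vol(\cR_t)$ as a limit of nested sums. They later evaluated the limit and admitted several inputs \cite[Thm.~5]{hh23}: if $\cU$ is a box with side lengths $2\mu_1,\dots,2\mu_m$, then
\begin{align}
\vol(\cR_t)&=C(t)\prod_{j=1}^m(2\mu_j)^{r_j},\label{box}\\
C(t)&:=\prod_{j=1}^m\Bigg(t^{r_j(r_j+1)/2}\prod_{k=0}^{r_j-1}\frac{k!}{(2k+1)!}\Bigg).\nonumber
\end{align}
Other single-input linear systems started from a point are treated in \cite{zhao,hkh}. To our knowledge, (\ref{box}) is the strongest result available for (\ref{dyn}). Two of its hypotheses motivate this work.

\emph{First}, a box makes the chains independent, so that $\cR_t$ is a Cartesian product. A bound on total thrust, or a resource shared among actuators, destroys this structure. The remedy in \cite{hh23} is to enclose $\cU$ in a box, which can inflate the volume by an arbitrarily large factor even for $m=2$.

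\emph{Second}, the initial state is rarely known exactly. One then needs the volume of the Minkowski sum (\ref{reach}). This difficulty is noted in \cite[Remark~3]{hh20}, and \cite[Remark~2]{hh23} offers only a bound.

Our main result, Theorem \ref{ThmMain}, extends the right-hand side of (\ref{box}) to every convex body $\cU$. For chains of equal length, it determines $\vol(\cR_t)^{1/d}$ within a factor $e$, whatever the input set, the time, and the number and length of the chains. Theorem \ref{ThmSimplex} gives the exact volume for double integrators with a simplex of inputs, and shows that simplices are extremal when $m\le7$. Theorem \ref{ThmBox} gives the exact volume when both $\cU$ and $\cX_0$ are boxes, and contains (\ref{box}) as a special case.

The proofs borrow several ideas. The lower estimate adapts Barthe's transport proof of the reverse Brascamp--Lieb inequality \cite{barthe98,barthe04}, with a Knothe map \cite{knothe} to accommodate unequal lengths. The upper estimate uses the Fej\'er kernel. The extremal property of simplices comes from iterating the monotonicity step by which Kotrbat\'y and Mouamine \cite{km} proved Godbersen's conjecture.

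Section \ref{SecTrig} rewrites the reach set in trigonometric coordinates. Section \ref{SecVol} states and illustrates the volume results, and Section \ref{SecConc} lists what remains open. The longer proofs are in the Appendix.

\section{Trigonometric Coordinates}\label{SecTrig}
\subsection{Preliminaries}\label{SecPrelim}
For a compact convex $\cK\subset\R^n$, let $h_{\cK}$ be its support function and $\cK^{\bm y}$ the face on which $\langle\bm y,\cdot\rangle$ is maximal. We use the following facts about the mixed volume $V_n$; see \cite[Ch.~5]{schneider}.

\noindent(P1) $V_n$ is symmetric and continuous, it is monotone and Minkowski linear in each argument, and $V_n(\cK,\dots,\cK)=\vol(\cK)$.

\noindent(P2) If $V_n(\cK_1,\dots,\cK_n)>0$, then the sum of any $k$ of the arguments has dimension at least $k$.

\noindent(P3) If $\cK_2,\dots,\cK_n$ are polytopes, then
\[V_n(\cK,\cK_2,\dots,\cK_n)=\frac1n\sum_{\|\bm y\|=1}h_{\cK}(\bm y)V_{n-1}(\cK_2^{\bm y},\dots,\cK_n^{\bm y}),\]
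with finitely many nonzero terms.

\noindent(P4) The volume of a sum of segments $[\bm0,\bm g_i]$ is the sum of $|\det|$ over all $n$-element subfamilies of the $\bm g_i$.

\subsection{Sine and Fej\'er Coordinates of the Reach Set}
Let $\nu$ be the uniform probability measure on $(0,\pi)$, and put
\[\bm v_r(\theta):=\sqrt2\,(\sin\theta,\sin2\theta,\dots,\sin r\theta)^\top,\]
so that $\int\bm v_r\bm v_r^\top\dd\nu=\bm I$. Define
\[\cS:=\Big\{\Big(\textstyle\int\bm v_{r_j}u_j\dd\nu\Big)_{j=1}^m\;\Big|\;\bm u:(0,\pi)\to\cU\text{ measurable}\Big\},\]
and
\[W_k:=\frac{4^k(k!)^2}{(2k+1)!},\qquad\gamma_r:=\prod_{k=0}^{r-1}\frac{2\sqrt2}{\pi}W_k.\]

\begin{proposition}\label{PropSine}
(\textbf{Sine coordinates}) The set $\cS$ is an invertible linear image of $\cR_t$, and
\begin{align}
\frac{\vol(\cR_t)}{C(t)}=\frac{\vol(\cS)}{\gamma_{r_1}\cdots\gamma_{r_m}}.
\label{sine}
\end{align}
\end{proposition}
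\begin{proof}
After reversing time in the input, the coordinates of a chain of length $r$ are $\int_0^t(s^k/k!)\,u\dd s$ for $0\le k<r$. Substitute $s=t(1-\cos\theta)/2$, and let $Q_k$ be the Chebyshev polynomial of the second kind. Then
\[\sqrt2\sin((k+1)\theta)\dd\nu=\frac{2\sqrt2}{\pi t}\,Q_k(1-2s/t)\dd s.\]
The polynomial $Q_k(1-2s/t)$ has leading term $(-4s/t)^k$. The change of coordinates is therefore triangular, with diagonal entries of modulus $(2\sqrt2/\pi)\,4^kk!/t^{k+1}$. Their product over all chains is $\prod_j\gamma_{r_j}/C(t)$.
\end{proof}

Appendix \ref{AppGamma} shows that
\begin{align}
\Big(\frac2\pi\Big)^r\frac1{r!}\le\gamma_r^2\le\Big(\frac{2e}{\pi(r+1/2)}\Big)^r.
\label{gamma}
\end{align}
An average of the input with nonnegative weights stays in $\cU$. We therefore also want a nonnegative basis for the span of the sines.

\begin{lemma}\label{LemFejer}
(\textbf{Fej\'er coordinates}) Let $N:=r+1$, $\theta_l:=\pi l/N$, and
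\[\psi_{r,l}(\theta):=2\sum_{k=1}^r\Big(1-\frac kN\Big)\sin k\theta_l\,\sin k\theta,\quad 1\le l\le r.\]
On $(0,\pi)$ we have $\psi_{r,l}\ge0$ and $\sum_l\psi_{r,l}\le N$, and the masses $\alpha_{r,l}:=\int\psi_{r,l}\dd\nu$ lie in $(0,1]$. Moreover, $(\psi_{r,l})_l=\bm L_r\bm v_r$ for a matrix with $|\det\bm L_r|=r!/N^{r/2}$.
\end{lemma}
\begin{proof}
The matrix $[\sqrt{2/N}\sin k\theta_l]_{l,k}$ is orthogonal and $\prod_k(1-k/N)=r!/N^r$, which gives the determinant. In terms of the Fej\'er kernel
\[F(\theta)=1+2\sum_{k=1}^r\Big(1-\frac kN\Big)\cos k\theta=\frac{1-\cos N\theta}{N(1-\cos\theta)},\]
we have $2\psi_{r,l}(\theta)=F(\theta-\theta_l)-F(\theta+\theta_l)$. These two fractions have the same numerator, and $\cos(\theta-\theta_l)\ge\cos(\theta+\theta_l)$. Hence $0\le2\psi_{r,l}(\theta)\le F(\theta-\theta_l)$. The remaining claims follow from $\int_0^{2\pi}F=2\pi$ and $\sum_{l=0}^{2N-1}F(\theta-\pi l/N)=2N$.
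\end{proof}

\section{Volume of the Integrator Reach Set}\label{SecVol}
\subsection{Arbitrary Input Sets}
We introduce two functionals that take the place of $\prod_j(2\mu_j)^{r_j}$ in (\ref{box}). Let $f_m$ be the indicator function of the interior of $\cU$, and set
\begin{align}
f_{j-1}(u_1,\dots,u_{j-1}):=\Big(\int_\R f_j^{1/r_j}\dd u_j\Big)^{r_j}
\label{rec}
\end{align}
for $j=m,\dots,1$. The first functional is the number $\Lambda_-(\cU):=f_0$.

For the second, let $\rho_1>\dots>\rho_q$ be the distinct chain lengths, and split $\bm u$ accordingly into blocks $\bm u^i\in\R^{m_i}$. Let $\cU_i$ be the projection of $\cU$ onto the first $i$ blocks, and put
\[\sigma_i:=\sup_{\bm w}\vol\{\bm z\in\R^{m_i}\mid(\bm w,\bm z)\in\cU_i\},\quad\Lambda_+(\cU):=\prod_{i=1}^q\sigma_i^{\rho_i}.\]
In particular, $\sigma_1=\vol(\cU_1)$. For a box, both functionals equal $\prod_j(2\mu_j)^{r_j}$. If all chains have length $r$, both equal $\vol(\cU)^r$.

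\begin{theorem}\label{ThmMain}
(\textbf{Volume for an arbitrary input set}) Consider (\ref{dyn}) with any convex body $\cU$ and any $t>0$.

\noindent(i) We have $\Lambda_-(\cU)\le\Lambda_+(\cU)\le q^d\Lambda_-(\cU)$, and
\begin{align}
\Big(\frac\pi{2e}\Big)^{d/2}\Lambda_-(\cU)\le\frac{\vol(\cR_t)}{C(t)}\le\Big(\frac{\pi e}2\Big)^{d/2}\Lambda_+(\cU).
\label{main}
\end{align}
In particular, if $r_1=\dots=r_m=r$, then
\begin{align}
\sqrt{\frac\pi{2e}}\le\Big(\frac{\vol(\cR_t)}{C(t)\,\vol(\cU)^r}\Big)^{1/d}\le\sqrt{\frac{\pi e}2}.
\label{equal}
\end{align}
(ii) If $\cU$ is invariant under changing the sign of any coordinate, then (\ref{main}) also holds with $(2e)^d\Lambda_-(\cU)$ in place of $\Lambda_+(\cU)$.

\noindent(iii) The constant $\sqrt{\pi/(2e)}$ is optimal. For Euclidean balls, the middle term of (\ref{equal}) tends to it as $\min\{m,r\}\to\infty$.
\end{theorem}

The proof is in Appendix \ref{AppMain}. The constants in (\ref{equal}) are approximately $0.760$ and $2.066$.

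As an example, take $m$ chains of length $r$ with the shared budget $\|\bm u\|_1\le\mu$. Applying (\ref{box}) to the inscribed and circumscribed cubes leaves a factor $m$ of uncertainty in $\vol(\cR_t)^{1/d}$. By (\ref{equal}), this quantity equals $2\mu\,C(t)^{1/d}/(m!)^{1/m}$ times a number in $[0.76,2.07]$.

The proof also produces an explicit outer approximation, whose accuracy can be guaranteed for every initial set (proof in Appendix \ref{AppCor}).

\begin{corollary}\label{Cor}
Suppose all chains have length $r$. There is a linear image $\cP$ of the Cartesian power $\cU^r$ with $\cR_t\subseteq\cP$ and $\vol(\cP)\le e^d\,\vol(\cR_t)$. For every compact convex $\cX_0$, the set $e^{t\bm A}\cX_0\dotplus\cP$ contains $\cR(\cX_0,t)$ and has volume at most $(4e)^d\,\vol(\cR(\cX_0,t))$.
\end{corollary}

\subsection{Extremal Input Sets for the Double Integrator}
When all $r_j=2$, the system (\ref{dyn}) is a point mass in $\R^m$ with acceleration in $\cU$. In this case the upper estimate can be sharpened (proof in Appendix \ref{AppSimplex}).

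\begin{theorem}\label{ThmSimplex}
(\textbf{Double integrators}) Let $r_1=\dots=r_m=2$.

\noindent(i) For every $m$, if $\cU$ is a simplex, then
\begin{align}
\vol(\cR_t)=\frac{(m!)^2}{(2m+1)!}\,t^{3m}\,\vol(\cU)^2.
\label{simplex}
\end{align}
(ii) If $m\le7$, the right-hand side of (\ref{simplex}) bounds $\vol(\cR_t)$ from above for every convex body $\cU$.

\noindent(iii) For every $m$ and every convex body $\cU$, we have $\vol(\cR_t)\le4^{-m}t^{3m}\vol(\cU)^2$. This bound is at most $2\sqrt{(m+1)/\pi}$ times the right-hand side of (\ref{simplex}).
\end{theorem}

For planar motion, the ratio $\vol(\cR_t)/(t^6\vol(\cU)^2)$ is $1/36$ for rectangles, and triangles attain its maximum $1/30$. For spatial motion, the corresponding values are $1/216$ for boxes and $1/140$ for tetrahedra.

\begin{remark}\label{RemUpper}
Here $C(t)=(t^3/6)^m$. By (i) and (iii), the best upper constant in (\ref{equal}) for $r=2$, uniformly in $m$, is $\sqrt{3/2}$.
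\end{remark}

\subsection{A Box of Initial States}
If $\cU$ and $\cX_0$ are boxes with sides parallel to the axes, then $\cR(\cX_0,t)$ is a product over the chains. It thus suffices to treat one chain (proof in Appendix \ref{AppBox}).

\begin{theorem}\label{ThmBox}
(\textbf{Volume for a box of initial states}) Let $m=1$ and $\cU=[-\mu,\mu]$. For $1\le k\le d$, let the box $\cX_0$ have side length $a_k\ge0$ along the coordinate $d+1-k$, and put $\beta_k:=2\mu t^k/k!$. Then $\vol(\cR(\cX_0,t))$ equals
\begin{align}
\sum_{S\subseteq\{1,\dots,d\}}\;\prod_{k\notin S}a_k\prod_{k\in S}\beta_k\prod_{\substack{k,l\in S\\k<l}}\frac{l-k}{l+k}.
\label{subsets}
\end{align}
Adjoin the index $0$ with $a_0=\beta_0=1$ and, if $d$ is even, the index $d+1$ with $a_{d+1}=1$, $\beta_{d+1}=0$. Then (\ref{subsets}) is the Pfaffian of the skew-symmetric matrix with entries
\begin{align}
\frac{l-k}{l+k}\,\beta_k\beta_l-(-1)^{k+l}a_ka_l,\qquad k<l.
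\label{pf}
\end{align}
\end{theorem}

The Pfaffian evaluates the $2^d$ terms of (\ref{subsets}) in $O(d^3)$ arithmetic operations. For the double integrator with velocity uncertainty $a_1$ and position uncertainty $a_2$, the area is
\[a_1a_2+2\mu t\,a_2+\mu t^2a_1+\tfrac23\mu^2t^3.\]
If all $a_k$ vanish, only $S=\{1,\dots,d\}$ contributes. For $d=2,3$ we then recover the values $2\mu^2t^3/3$ and $\mu^3t^6/45$ of \cite{hh20}.

\section{Conclusions}\label{SecConc}
For chains of equal length and a fixed initial state, the volume of the input set determines $\vol(\cR_t)^{1/d}$ within a factor $e$. Exact formulas hold for double integrators with simplex inputs, and for box inputs with a box of initial states.

Three questions remain open. The best upper constant in (\ref{equal}) is only known to lie in $[\sqrt{3/2},\sqrt{\pi e/2}]$. For general $\cU$ and unequal lengths, we do not know whether $\Lambda_-$ alone determines $\vol(\cR_t)^{1/d}$ up to a constant independent of $q$. Finally, our proof that simplices are extremal does not cover $m\ge8$.

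\appendix

\subsection{Proof of (\ref{gamma})}\label{AppGamma}
Since $W_{k+1}/W_k=(2k+2)/(2k+3)$, the sequence $(4k+4)W_k^2$ decreases and $(4k+3)W_k^2$ increases. Both tend to $\pi$ by Wallis' formula, so
\begin{align}
\frac\pi{4k+4}\le W_k^2\le\frac\pi{4k+3}.
\label{wallis}
\end{align}
This gives the lower bound in (\ref{gamma}). For the upper bound it remains to check that $\prod_{n=1}^r(n-\frac14)\ge((r+\frac12)/e)^r$. With $x:=1/(2n)\le1/2$,
\[n\log\frac{1+x}{1-x}-1=\sum_{i\ge1}\frac{x^{2i}}{2i+1}\le\frac x2\le\log\frac{1-x/2}{1-x}.\]
Exponentiating gives $n-\frac14\ge e^{-1}(n+\frac12)^n/(n-\frac12)^{n-1}$, and the product over $n$ telescopes.\hfill$\square$

\subsection{Proof of Theorem \ref{ThmMain}}\label{AppMain}
\emph{Step 1: a triangular map into $\cU$.} Let $\Omega_j$ be the projection of the interior of $\cU$ onto the first $j$ coordinates. It is open, bounded and convex. For $\bm w\in\Omega_{j-1}$, the line $\{\bm w\}\times\R$ meets $\partial\Omega_j$ in exactly two points. By dominated convergence and downward induction, each $f_j$ is bounded, vanishes off $\Omega_j$, and is positive and continuous on $\Omega_j$.

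By (\ref{rec}), the function $p_j:=(f_j/f_{j-1})^{1/r_j}$ is a probability density in $u_j$ for each $\bm w\in\Omega_{j-1}$. Its distribution function is jointly continuous, for the same reason as above, and strictly increasing along the fiber of $\Omega_j$. Let $\varphi$ be the standard normal density, and define $T_j(g_1,\dots,g_j)$ recursively by
\[\int_{-\infty}^{T_j}p_j(T_1,\dots,T_{j-1},u)\dd u=\int_{-\infty}^{g_j}\varphi(g)\dd g.\]
The Knothe map $\bm T=(T_1,\dots,T_m):\R^m\to\Omega_m$ is continuous. So is the positive function
\[\partial_jT_j=\varphi(g_j)/p_j(T_1,\dots,T_j).\]

Let $\bm g$ be a standard Gaussian vector. Given $T_1,\dots,T_{j-1}$, the variable $T_j$ has density $p_j$. Since $p\log p\ge-1/e$ and $\cU$ is bounded, $\log p_j(\bm T)$ has an integrable negative part. Also, $\sum_jr_j\log p_j(\bm T)=-\log\Lambda_-$ by telescoping. Hence every $\log p_j(\bm T)$ is integrable, and
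\begin{align}
\sum_jr_j\,\E\log\partial_jT_j(\bm g)=d\,\E\log\varphi(g_1)+\log\Lambda_-.
\label{entropy}
\end{align}

\emph{Step 2: the lower estimate.} Write $\bm v^j:=\bm v_{r_j}$, which does not vanish on $(0,\pi)$. For $\bm z=(\bm z_1,\dots,\bm z_m)$ with $\bm z_j\in\R^{r_j}$, set
\[g_j(\theta):=\frac{\langle\bm v^j(\theta),\bm z_j\rangle}{\|\bm v^j(\theta)\|},\qquad\bm\Phi_j(\bm z):=\int\bm v^j\,T_j(\bm g(\theta))\dd\nu.\]
The input $\bm T(\bm g(\theta))$ is admissible, so $\bm\Phi(\bm z)\in\cS$. The block $\bm\Phi_j$ depends only on $\bm z_1,\dots,\bm z_j$. Since $|g_j|\le\|\bm z_j\|$, we may differentiate under the integral:
\[\frac{\partial\bm\Phi_j}{\partial\bm z_j}=\int\omega_j\,\bm v^j(\bm v^j)^\top\dd\nu,\qquad\omega_j:=\frac{\partial_jT_j(\bm g(\theta))}{\|\bm v^j(\theta)\|}.\]
This matrix is positive definite, so $\bm z_j\mapsto\bm\Phi_j$ is injective. Let $J_j$ be its determinant. Changing variables one block at a time gives
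\begin{align}
\vol(\cS)\ge\int_{\R^d}J_1\cdots J_m\dd\bm z.
\label{jac}
\end{align}

We next use the Ball--Barthe determinant inequality, whose proof here is short. If $\bm e$ is a unit eigenvector of the above matrix, its eigenvalue is the mean of $\omega_j$ under the probability measure $\langle\bm e,\bm v^j\rangle^2\dd\nu$. Applying Jensen's inequality and summing over an orthonormal eigenbasis,
\begin{align}
\log J_j\ge\int\|\bm v^j\|^2\log\omega_j\dd\nu.
\label{bb}
\end{align}
The function $\|\bm v_r\|^2=r-\sum_{k=1}^r\cos2k\theta$ has mean $r$ and mean square $r^2+r/2$. Jensen's inequality for the probability measure $r^{-1}\|\bm v_r\|^2\dd\nu$ thus yields
\begin{align}
\int\|\bm v_r\|^2\log\|\bm v_r\|\dd\nu\le\frac r2\log\Big(r+\frac12\Big).
\label{flat}
\end{align}

Now let $\bm z$ be standard Gaussian in $\R^d$, with density $\varphi_d$. For each fixed $\theta$, the vector $\bm g(\theta)$ is standard Gaussian in $\R^m$. By (\ref{bb}), (\ref{flat}) and Fubini's theorem,
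\[\E\log J_j\ge r_j\,\E\log\partial_jT_j-\frac{r_j}2\log\Big(r_j+\frac12\Big).\]
The integral in (\ref{jac}) equals $\E[J_1\cdots J_m/\varphi_d(\bm z)]$. Jensen's inequality and (\ref{entropy}) therefore give
\[\vol(\cS)\ge\Lambda_-\prod_j\Big(r_j+\frac12\Big)^{-r_j/2}.\]
With (\ref{sine}) and the upper bound in (\ref{gamma}), this is the left inequality in (\ref{main}).

\emph{Step 3: the upper estimate.} Apply $\bm L_{r_j}$ from Lemma \ref{LemFejer} to the $j$-th chain. This maps $\cS$ onto the set $\mathcal Y$ of all arrays $Y_{jl}=\int\psi_{r_j,l}\,u_j\dd\nu$. Note that $(r+1)^r/r!=\prod_{k=1}^r(1+1/k)^k\le e^r$. Hence (\ref{gamma}) gives $\gamma_r|\det\bm L_r|\ge(2/(\pi e))^{r/2}$, and by (\ref{sine}),
\begin{align}
\vol(\cR_t)\le(\pi e/2)^{d/2}\,C(t)\,\vol(\mathcal Y).
\label{toY}
\end{align}

The coordinates of $\mathcal Y$ belonging to the $i$-th block are the $\rho_i$ vectors $\bm Y^i_l:=\int\psi_{\rho_i,l}\,\bm u^i\dd\nu$. Fix all coordinates belonging to earlier blocks. Those chains are longer, so this fixes the first $\rho_i$ sine coefficients of $\bm u^1,\dots,\bm u^{i-1}$. It therefore fixes
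\[\bm w_l:=\int\psi_{\rho_i,l}\,(\bm u^1,\dots,\bm u^{i-1})\dd\nu.\]
Since $\psi_{\rho_i,l}\ge0$ and $\cU_i$ is convex, $(\bm w_l,\bm Y^i_l)\in\alpha_{\rho_i,l}\,\cU_i$. As $\alpha_{\rho_i,l}\le1$, each $\bm Y_l^i$ is confined to a set of volume at most $\sigma_i$ that depends only on the earlier blocks. Fubini's theorem gives $\vol(\mathcal Y)\le\Lambda_+$, which proves the right inequality in (\ref{main}).

\emph{Step 4: comparison of the functionals.} Grouped by blocks, (\ref{rec}) reads
\[F_{i-1}(\bm w)=\Big(\int_{\R^{m_i}}F_i(\bm w,\bm z)^{1/\rho_i}\dd\bm z\Big)^{\rho_i},\qquad F_0=\Lambda_-.\]
We may take $F_q$ to be the indicator of $\cU$, since $\partial\cU$ is a null set. Each $F_i$ vanishes off $\cU_i$, so $\sup F_{i-1}\le\sigma_i^{\rho_i}\sup F_i$. Thus $\Lambda_-\le\Lambda_+$.

Conversely, choose nonempty fibers $Z_i=\{\bm z\mid(\bm w_i,\bm z)\in\cU_i\}$. For $\bm z\in Z_i$, choose a point $\bm\lambda_i(\bm z)\in\cU$ that projects to $(\bm w_i,\bm z)$. The points $q^{-1}\sum_i\bm\lambda_i(\bm z_i)$ with $\bm z_i\in Z_i$ lie in $\cU$. The $i$-th block of such a point is $\bm z_i/q$ plus a function of $\bm z_1,\dots,\bm z_{i-1}$. By downward induction, $F_i$ is at least $\prod_{l>i}(q^{-m_l}\vol(Z_l))^{\rho_l}$ at the first $i$ blocks of each of these points. Taking $i=0$ and optimizing over the fibers gives $\Lambda_-\ge q^{-d}\Lambda_+$. This completes (i).

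\emph{Step 5: proof of (ii).} We use the standard Lozanovskii argument. Let $\bm c$ maximize $\prod_jc_j^{r_j}$ over the points of $\cU$ with positive coordinates. By symmetry and convexity, $\cU$ contains the box $\prod_j[-c_j,c_j]$, so $\Lambda_-\ge\prod_j(2c_j)^{r_j}$. The first-order optimality condition and the symmetry give $\sum_jr_j|u_j|/c_j\le d$ on $\cU$. Since $\sum_l\psi_{r,l}\le r+1\le2r$, every point of $\mathcal Y$ satisfies $\sum_{j,l}|Y_{jl}|/c_j\le2d$. Hence
\[\vol(\mathcal Y)\le\frac{(2d)^d}{d!}\prod_j(2c_j)^{r_j}\le(2e)^d\Lambda_-,\]
and (\ref{toY}) applies.

\emph{Step 6: proof of (iii).} Let $\cU$ be the unit ball, and let $\kappa_n$ be the volume of the unit ball in $\R^n$. By Bessel's inequality, $\cS$ lies in the unit ball of $\R^{mr}$. By (\ref{sine}) and (\ref{gamma}), the middle term of (\ref{equal}) is at most
\[\sqrt{\pi/2}\;(r!)^{1/(2r)}\,\kappa_{mr}^{1/(mr)}\big/\kappa_m^{1/m}.\]
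Since $\kappa_n^{1/n}\sim\sqrt{2\pi e/n}$ and $(r!)^{1/r}\sim r/e$, this tends to $\sqrt{\pi/(2e)}$. The matching lower bound is (\ref{equal}).\hfill$\square$

\subsection{Proof of Corollary \ref{Cor}}\label{AppCor}
Let $\cP$ be the preimage of $\prod_{l=1}^r\alpha_{r,l}\,\cU$ under the linear map that takes $\cR_t$ to $\mathcal Y$. Step 3 shows that $\cR_t\subseteq\cP$ and $\vol(\cP)\le(\pi e/2)^{d/2}C(t)\vol(\cU)^r$. By (\ref{equal}), this is at most $e^d\vol(\cR_t)$.

For the second claim we argue as in Ruzsa's triangle inequality. Put $\cK:=e^{t\bm A}\cX_0$ and $\mathcal D:=\cP\dotplus(-\cR_t)$. The convolution of the indicators of $\cK\dotplus\cR_t$ and $\mathcal D$ is at least $\vol(\cR_t)$ on $\cK\dotplus\cP$. Integrating it gives
\[\vol(\cK\dotplus\cP)\,\vol(\cR_t)\le\vol(\cK\dotplus\cR_t)\,\vol(\mathcal D).\]
The Rogers--Shephard inequality \cite{rs} states that $\vol(\cP\dotplus(-\cP))\le\binom{2d}d\vol(\cP)$. Hence $\vol(\mathcal D)\le(4e)^d\vol(\cR_t)$, and the claim follows.\hfill$\square$

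\subsection{Proof of Theorem \ref{ThmSimplex}}\label{AppSimplex}
The ratio $\vol(\cR_t)/(t^{3m}\vol(\cU)^2)$ is independent of $t$ and unchanged by invertible affine maps of $\cU$. We take $t=1$, so that up to the order of the coordinates, $\cR_1$ consists of the pairs $(\int_0^1\bm u\dd s,\int_0^1s\bm u\dd s)$. Let $\Delta$ be the simplex with vertices $\bm e_0:=\bm0,\bm e_1,\dots,\bm e_m$.

\emph{Proof of (i).} Let $\cU=\Delta$, with barycentric coordinates $u_0,\dots,u_m$. Fix $w_k=\int u_k\dd s$, and consider the fiber formed by the possible values of $z_k=\int su_k\dd s$.

For a set $S$ of indices, $\sum_{k\in S}z_k$ is largest when $\sum_{k\in S}u_k$ is the indicator of an interval ending at $1$. Up to a constant, $\sum_ky_kz_k$ is a nonnegative combination of such sums over the upper level sets of $\bm y$. It is therefore maximized by using the vertices one after another, in increasing order of $y_k$. The maximum is
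\[\sum_ky_kw_k^2/2+\sum_{k<l}w_kw_l\max\{y_k,y_l\}.\]
Thus the fiber is a translate of $\sum_{k<l}w_kw_l[\bm e_k,\bm e_l]$. This is the single machine scheduling polytope \cite{queyranne}, which is known to be a zonotope; see \cite{hmu}.

A family of $m$ vectors $\bm e_k-\bm e_l$ has determinant $\pm1$ if the pairs $\{k,l\}$ form a spanning tree on $\{0,\dots,m\}$, and $0$ otherwise. By (P4) and Cayley's weighted tree formula, the fiber has volume
\[w_0\cdots w_m\,(w_0+\dots+w_m)^{m-1}=w_0\cdots w_m.\]
The integral of this product over $\Delta$ is $1/(2m+1)!$. Since $\vol(\Delta)=1/m!$, we obtain (\ref{simplex}).

\emph{Proof of (ii).} Scale $\cU$ so that $\vol(\cU)=\vol(\Delta)$. Define
\begin{align*}
\cK_\cU(s)&:=\{(\bm u,s\bm u)\mid\bm u\in\cU\},\\
M_\cU(s_1,\dots,s_{2m})&:=V_{2m}(\cK_\cU(s_1),\dots,\cK_\cU(s_{2m})).
\end{align*}
Approximating $\cR_1=\int_0^1\cK_\cU(s)\dd s$ by Riemann sums and using (P1), we get $\vol(\cR_1)=\int_{[0,1]^{2m}}M_\cU$. It suffices to prove that $M_\cU\le M_\Delta$ everywhere. For $0\le\lambda\le1$,
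\[\cK_\cU(\lambda s+(1-\lambda)s')\subseteq\lambda\cK_\cU(s)\dotplus(1-\lambda)\cK_\cU(s'),\]
so $M_\cU$ is convex in each variable. This is the monotonicity step of \cite{km}.

\emph{(a) Dependence of $M_\Delta$ on one variable.} Fix $2m-1$ of the variables and call their values \emph{nodes}. Identify a linear functional $\bm y$ on $\R^{2m}$ with the tuple of affine functions $\ell_k(s)=\langle\bm y,(\bm e_k,s\bm e_k)\rangle$, $0\le k\le m$, taken modulo a common affine summand. Call $k$ \emph{active} at $s$ if $\ell_k(s)=\max_l\ell_l(s)$. The vertices of the face $\cK_\Delta(s)^{\bm y}$ correspond to the active indices.

Suppose the faces at the nodes have positive mixed volume $V_{2m-1}$. We claim that, up to a positive factor,
\begin{align}
\ell_k(s)=s-c\ \ (k\in S),\qquad\ell_k(s)=0\ \ (k\notin S),
\label{normal}
\end{align}
for some node $c$ and some nonempty proper subset $S\subset\{0,\dots,m\}$.

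By (P2), the directions of these faces span a hyperplane. So consider the linear equations $\ell'_k(\tau)=\ell'_l(\tau)$, imposed whenever $k$ and $l$ are both active at a node $\tau$. Modulo common summands, their only solutions are the multiples of $\bm y$.

If some $k$ is active at no node other than a single node $c$, then the tuple with $s-c$ in position $k$ and zeros elsewhere is a nonzero solution. This gives (\ref{normal}) with $S=\{k\}$ or its complement.

Otherwise, each $\ell_k$ agrees with $\max_l\ell_l$ on an interval of positive length. Let $b\ge2$ be the number of distinct functions among the $\ell_k$. Two of them can be active together only if they are consecutive pieces of the maximum, and then at one point only. Varying these $b$ functions gives $2b-2$ parameters, subject to at most $b-1$ equations. Since the solution space is one-dimensional, $b=2$ and the two functions cross at a node. This proves the claim.

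For (\ref{normal}), $h_{\cK_\Delta(s)}(\bm y)$ equals $\max\{s-c,0\}$ plus an affine function of $s$. By (P3), $M_\Delta$ is piecewise affine in the free variable, and it can have a corner at $c$ only if some functional (\ref{normal}) with this $c$ contributes.

\emph{(b) A maximal counterexample.} Suppose that $M_\cU-M_\Delta$ is positive somewhere on $E^{2m}$, for a finite set $E\subset[0,1]$. Among its maximizers on $E^{2m}$, choose one with the largest coordinate sum. Let $\tau_1<\dots<\tau_n$ be the distinct coordinates of this point, with multiplicities $k_1,\dots,k_n$.

Since $M_\cU>0$ there, (P2) gives $k_i\le m$. If $n=2$, then $k_1=k_2=m$, and both mixed volumes equal $\binom{2m}m^{-1}(\tau_2-\tau_1)^m\vol(\Delta)^2$. Hence $n\ge3$.

Fix $1<j<n$, and let one of the coordinates equal to $\tau_j$ vary over $[\tau_{j-1},\tau_{j+1}]$. If $M_\Delta$ were affine on this interval, then $M_\cU-M_\Delta$ would be convex on it, and no larger at the endpoints than at $\tau_j$. The endpoint $\tau_{j+1}$ would then give a maximizer with a larger coordinate sum. So by (a), some functional (\ref{normal}) with $c=\tau_j$ contributes.

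Put $p:=m-|S|$ and $p':=|S|-1$. The faces at nodes to the left of $\tau_j$ have dimension $p$, and their sum has dimension at most $2p$. By (P2), $k_i\le p$ for $i<j$, and $\sum_{i<j}k_i\le2p$. The same holds on the right with $p'$. Since $p+p'=m-1$,
\[k_j=2+\Big(2p-\sum_{i<j}k_i\Big)+\Big(2p'-\sum_{i>j}k_i\Big).\]
For a list of numbers, let $\epsilon$ denote the positive part of its largest entry minus the sum of its other entries. We have shown that for $1<j<n$,
\begin{align}
k_j\ge2+\epsilon(k_1,\dots,k_{j-1})+\epsilon(k_{j+1},\dots,k_n).
\label{stuck}
\end{align}

\emph{(c) Counting.} If $n=3$, then (\ref{stuck}) gives $k_2>k_1+k_3$, contradicting $k_2\le m$. If $n=4$, it gives $k_2\ge2+k_1+k_3-k_4$ and $k_3\ge2+k_2-k_1+k_4$, which add up to $0\ge4$.

If $n\ge5$, then $k_2\ge k_1+2\ge3$ and $k_3\ge2+k_2-k_1\ge4$, and likewise at the other end. For $n\ge6$ this gives $2m\ge2(1+3+4)=16$. For $n=5$, adding
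\begin{align*}
k_2&\ge2+k_1+(k_3-k_4-k_5),\\
k_3&\ge2+(k_2-k_1)+(k_4-k_5)
\end{align*}
gives $k_5\ge2$, and by symmetry $k_1\ge2$. Then $k_2,k_3,k_4\ge4$, so again $2m\ge16$. Thus no counterexample exists for $m\le7$. The argument stops here, since $(1,3,4,4,3,1)$ satisfies (\ref{stuck}) with $m=8$.

\emph{Proof of (iii).} The pair $(\int(1-s)\bm u\dd s,\int s\bm u\dd s)$ is a volume preserving linear function of the state, and it lies in $\frac12\cU\times\frac12\cU$. This gives the bound. Its ratio to (\ref{simplex}) is $1/W_m$, which is at most $2\sqrt{(m+1)/\pi}$ by (\ref{wallis}).\hfill$\square$

\subsection{Proof of Theorem \ref{ThmBox}}\label{AppBox}
The map $e^{-t\bm A}$ preserves volume and takes (\ref{reach}) to $\cX_0\dotplus\int_0^te^{-s\bm A}\bm B[-\mu,\mu]\dd s$. Reverse the order of the coordinates and change the sign of every second one. The box becomes a box with sides $a_1,\dots,a_d$, and $e^{-s\bm A}\bm B$ becomes $(s^{k-1}/(k-1)!)_{k=1}^d$.

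As in \cite{hh20}, we apply (P4) to Riemann sums and pass to the limit. Grouping the determinants by the set $S$ of box edges that they omit, the volume becomes $\sum_SI_S\prod_{k\notin S}a_k$, where $I_\emptyset=1$ and
\[I_S:=\int_{0<s_1<\dots<s_{|S|}<t}\Big|\det\Big[\frac{2\mu\,s_i^{k-1}}{(k-1)!}\Big]_{i,\,k\in S}\Big|\dd\bm s.\]
Generalized Vandermonde determinants with increasing positive arguments are positive, so the absolute value can be dropped. Direct integration gives $I_{\{k\}}=\beta_k$ and $I_{\{k,l\}}=\beta_k\beta_l(l-k)/(l+k)$ for $k<l$.

By de Bruijn's formula \cite{debruijn}, such an ordered integral of a determinant is the Pfaffian of the matrix $[I_{\{k,l\}}]_{k,l\in S}$, bordered by the $I_{\{k\}}$ when $|S|$ is odd. The border amounts to adjoining the index $0$ with $\beta_0=1$. Schur's identity states that
\[\Pf\Big[\frac{l-k}{l+k}\Big]=\prod_{k<l}\frac{l-k}{l+k}\]
on any index set of even size. Hence $I_S=\prod_{k\in S}\beta_k\prod_{k<l}(l-k)/(l+k)$, which proves (\ref{subsets}).

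Write the matrix (\ref{pf}) as $\bm G+\bm H$, where $\bm G$ contains the $\beta$ terms and $\bm H$ the $a$ terms. The Pfaffian of a sum expands as \cite{stembridge}
\[\Pf(\bm G+\bm H)=\sum_{|T|\text{ even}}(-1)^{\sum_{k\in T}k-|T|/2}\,\Pf(\bm H_T)\,\Pf(\bm G_{T^c}).\]
A skew-symmetric matrix of even order with all entries above the diagonal equal to $1$ has Pfaffian $1$. Therefore $\Pf(\bm H_T)=(-1)^{\sum_{k\in T}k-|T|/2}\prod_{k\in T}a_k$, and the signs cancel. Terms with $d+1\in T^c$ vanish. The remaining sets $T^c$ are the even subsets of $\{0,\dots,d\}$, which correspond bijectively to the subsets $S$ of $\{1,\dots,d\}$ by deleting $0$. Since $\Pf(\bm G_{T^c})=I_S$, the sum is (\ref{subsets}).\hfill$\square$

\end{document}
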